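# The Price of Missing Task Diversity: How Many Tasks Must Be Sacrificed in Sequential Multi-Task Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner faces $N$ linear bandit tasks in sequence. Each lasts $\tau$ rounds, and their parameters lie in an unknown $m$-dimensional subspace of $\mathbb R^d$. Duong et al. (2024) showed that this subspace can be exploited without task diversity, using an algorithm that sacrifices some tasks for the benefit of the others. We determine how many tasks must be sacrificed. Call a task a *miss* if its regret exceeds a tolerance $L$, chosen between the oracle level $m\sqrt\tau$ and the single-task level $d\sqrt\tau$. With diverse tasks, $O(m)$ misses suffice. Without diversity, for long tasks on the unit ball with Gaussian noise, the minimax number of misses is

$$m\,(N/m)^{\frac1{2+\kappa}},\qquad \kappa=\frac{4L^2}{d\tau}.$$

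This holds up to logarithmic factors for bounded $\kappa$, and up to a further factor $N^{o(1)}$ in general. The exponent thus takes every value in $(0,\frac12)$ and depends on the leading constant of the tolerance. We also determine the trade-off between the number of misses and the meta-regret. A polynomial-time algorithm attains the upper bounds.

## 1 Introduction

A recommendation system that serves users one after another can model each session as a linear bandit. If preferences are governed by a few latent factors, earlier sessions reveal these factors and later users need less exploration. Some users then pay for the information that others benefit from, and it is natural to ask how many must pay.

Formally, there are $N$ tasks of horizon $\tau$, whose parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$ span at most $m$ dimensions. Solving a task in isolation costs regret $\tilde O(d\sqrt\tau)$. An oracle that knows the span pays $\tilde O(m\sqrt\tau)$. If the tasks are *diverse*, so that every short stretch of them spans the subspace well, the learner can identify the subspace early and imitate the oracle afterwards (Qin et al., 2022).

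Duong et al. (2024) removed the diversity assumption. Their algorithm, BOSS, has meta-regret $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}dm^{1/3}+Nd^2+\tau md)$. Its analysis rests on a count of badly served tasks. A random fraction $p_0$ of the tasks is spent on meta-exploration. In another $\tilde O(dm/p_0)$ tasks the selected subspace misses the parameter. The remaining tasks are "hits". Even for the best $p_0$, this count is $\tilde O(\sqrt{dmN})$, whereas under diversity it need not grow with $N$ at all. Duong et al. speculate that dropping diversity carries a price, but the lower bound they compare with is one that also holds for diverse tasks. This leads to our question:

> *Without task diversity, how many tasks must suffer regret above a given tolerance $L$?*

We answer it with matching bounds. Let $\kappa=4L^2/(d\tau)$. There are three regimes.

- For $L\le\sqrt{d\tau/\log N}$, the answer is $\tilde\Theta(\sqrt{mN})$. The count of BOSS can be improved by a factor $\sqrt d$ and no further.
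- For $L=\Theta(\sqrt{d\tau})$, it is $\tilde\Theta(m(N/m)^{1/(2+\kappa)})$. For constant $m$, tolerance $\frac12\sqrt{d\tau}$ gives $N^{1/3}$ misses and tolerance $\sqrt{d\tau}$ gives $N^{1/6}$.
- For $L\ge\sqrt{d\tau\log N}$, it is $\tilde\Theta(m)$, and diversity no longer helps.

More generally, suppose the meta-regret must be at most $R$, and let $p=\min\{1,RL/(Nd\tau)\}$. The number of misses is then multiplied by $p^{-\kappa/(2+\kappa)}$. Section 5 gives the precise conditions.

### 1.1 Related work

**Sequential representation transfer.** Qin et al. (2022) obtain meta-regret $\tilde O(Nm\sqrt\tau+dm\sqrt{N\tau})$ for diverse tasks. Yang et al. (2022) enlarge a learned subspace when a test fails, with a test that relies on knowing $\|\theta_n\|$. With neither assumption, the best earlier guarantee we know is that of BRESS (Duong et al., 2026), a polynomial-time successor of BOSS. That paper also proves the meta-regret lower bound $\tilde\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$, which goes back to Yang et al. (2020). These lower bounds concern total regret and do not say how it must be distributed over tasks. See Table 1.

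**Linear bandits with hints.** The closest single-task work is Cutkosky et al. (2022). They show that the regret against a hinted action and the worst-case regret have optimal product $\tilde\Theta(d\tau)$, extending Lattimore (2015). They test a hint by perturbing it in a fixed random direction, and we borrow this idea. Their product explains the scale $\sqrt{d\tau}$. Our exponent is governed by polynomially rare events at that scale, so it requires exact constants on both sides.

**Apple tasting and sparse mixtures.** The rate $\sqrt{mN}$ resembles apple tasting (Helmbold et al., 2000; Raman et al., 2023), where a label is revealed only at the risk of a mistake. Our learner can additionally design a noisy measurement free of charge. Rare observations of inflated variance also appear in the mixture detection problem of Cai et al. (2011), where the measurements are passive.

**Techniques we reuse.** Growing a subspace one task at a time is due to Balcan et al. (2015). Volume arguments like the one that counts our updates appear in Bhaskara et al. (2019) and Cao et al. (2022). We also use the Gaussian-prior argument of Rusmevichientong and Tsitsiklis (2010), the block construction of Yang et al. (2020), the Gaussian mixtures of Abbasi-Yadkori et al. (2011), Wald's linear stopping boundary (1945), and Spitzer's cyclic shifts (1956).

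| Method | Meta-regret | Badly served tasks |
|---|---|---|
| Independent learners | $\tilde O(Nd\sqrt\tau)$ | $\Theta(N)$ |
| BOSS | $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}dm^{1/3}+Nd^2+\tau md)$ | $\tilde O(\sqrt{dmN})$ non-hits, if retuned |
| BRESS | $\tilde O(Nm\sqrt\tau+N^{2/3}\tau^{2/3}d+Nd^2+\tau m)$ | not stated |
| This paper | any budget $R$ allowed by Corollary 3 | $\tilde\Theta\big(m(N/m)^{\frac1{2+\kappa}}p^{-\frac{\kappa}{2+\kappa}}\big)$ |

*Table 1: Guarantees without task diversity. The last row is for bounded $\kappa$.*

## 2 Problem setup

The parameters $\theta_1,\dots,\theta_N$ are fixed in advance. In round $t\in[\tau]$ of task $n$, the learner plays $A_{n,t}$ and observes $r_{n,t}=\langle A_{n,t},\theta_n\rangle+\eta_{n,t}$. A learner is a function of a random seed and of past observations. Histories include the seed.

**Assumption 1 (Low rank).** The parameters span at most $m$ dimensions, where $2\le m\le N$ and $m<d$.

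**Assumption 2 (Unit ball, Gaussian noise).** The action set is the Euclidean unit ball, $\frac12\le\|\theta_n\|\le1$, and the $\eta_{n,t}$ are independent $\mathcal N(0,1)$ variables.

This is a special case of the model of Duong et al. (2024), so our lower bound applies there.

The pseudo-regret of task $n$ is $\hat R_n=\sum_t(\|\theta_n\|-\langle A_{n,t},\theta_n\rangle)$. The task is a *miss* if $\hat R_n>L$ and a *hit* otherwise. The meta-regret and the expected number of misses are

$$R_\tau=\mathbb E\sum_{n=1}^N\hat R_n,\qquad K_L=\mathbb E\,\#\{n:\hat R_n>L\}.$$

For $R\in(0,\infty]$, let $K^*(L,R)$ be the infimum of the worst-case $K_L$ over learners whose worst-case meta-regret is at most $R$. Learners may know $N,m,\tau,L,R$. Our bounds use the quantities

$$\kappa=\frac{4L^2}{d\tau},\qquad p=\min\Big\{1,\max\Big\{\frac{RL}{Nd\tau},\sqrt{\frac mN}\Big\}\Big\},\qquad \Psi(s)=\frac mp\Big(\frac{Np^2}m\Big)^{\frac1{2+s}}.$$

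Note that $m/p\le\Psi(s)\le Np$.

The letters $c,C$ denote positive absolute constants. The constants $c_s,C_s$ depend only on $s$, and can be chosen uniformly for $s$ in a bounded set. We put $\iota=\lceil C_0\log(eNd\tau)\rceil$, where the absolute constant $C_0$ is chosen last and sufficiently large. Tildes hide powers of $\iota$.

## 3 Hard instances

**High-level idea.** Almost all tasks equal a known vector. A small random fraction have an additional component along one hidden direction. This component is just large enough that ignoring it causes a miss. Searching hard for it in an ordinary task also causes a miss.

Fix $\gamma\in(0,1]$ and suppose that, for a large absolute constant $C_1$,

$$d\ge C_1/\gamma^2,\qquad 0<L\le\gamma\min\{\tau,d\sqrt\tau\}/C_1.\tag{1}$$

For $g\in\mathbb R^{d-1}$ define

$$\theta^g=(\tfrac12,\ \sigma g),\qquad\sigma^2=\frac{(1+\gamma)L}{d\tau},\qquad s=4L\sigma^2=(1+\gamma)\kappa.$$

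The ordinary task is $\theta^0=e_1/2$. We write $\mathbb E_g$ for the average over $g\sim\mathcal N(0,I_{d-1})$. On the set $\mathcal G=\{\|g\|^2\le2d\}$ we have $\sigma^2\|g\|^2\le4L/\tau$. Hence $1\le2\|\theta^g\|\le1+8L/\tau$, and Assumption 2 holds.

Consider a policy for one task. Let $P_g$ be the law of its history on $\theta^g$, and let $\mathbb E_0$ denote expectation under $P_0$. Let $x_t$ consist of the last $d-1$ coordinates of the $t$-th action, and put $V=\sigma^2\sum_tx_tx_t^\top$. Every action satisfies

$$\|\theta\|-\langle A,\theta\rangle\ge\tfrac12\|\theta\|\,\big\|A-\theta/\|\theta\|\big\|^2.\tag{2}$$

On $\theta^0$ this gives $\operatorname{tr}V\le4\sigma^2\hat R$. In particular, an ordinary task with $\operatorname{tr}V>s$ is a miss.

The first lemma says that a task with an unknown direction is usually missed.

**Lemma 1.** *Under (1), every single-task policy satisfies $\mathbb E_g[\mathbf 1_{\mathcal G}(g)\,P_g(\hat R>L)]\ge3/4$.*

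The second is the main step of the lower bound. It limits what a policy learns about rare tasks if it seldom misses the ordinary one.

**Lemma 2.** *Let $\beta=1/(1+s)$, $0<q\le\frac12$ and $q\le\pi\le32(1+s)$. Suppose a single-task policy satisfies*

$$P_0(\operatorname{tr}V>s)\le q,\qquad\mathbb E_0\min\{\operatorname{tr}V,s\}\le\pi.$$

*Then, with $\ell=\lceil2+\log(\pi/q)\rceil$,*

$$\mathbb E_g\,\mathrm{KL}\big(P_0\,\|\,(1-q)P_0+qP_g\big)\le C_s\,\ell^3\,q^{1+\beta}\pi^{1-\beta}.$$

Convexity of the divergence would only give a bound linear in $q$. The extra factor $(q/\pi)^\beta$ produces the exponent. The policy may choose both its directions and its amount of exploration adaptively. The proofs are in Appendices A and B.

## 4 Algorithm

**High-level idea.** The learner maintains a subspace $U$. In a task with parameter $\theta$, the relevant unknown is the *residual* $z=\operatorname{dist}(\theta,U)$. At the lower level are two tests of the residual. An *audit* is reliable but may cost more than $L$. A *screen* fits within the tolerance but is unreliable. The upper level uses screens to choose which tasks to audit, and enlarges $U$ after a positive audit.

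Let $R<\infty$ and $u=\min\{L,R/N\}$. Throughout this section we assume

$$L\le d\sqrt\tau,\qquad u\ge\iota^8(m\sqrt\tau+d^2),\qquad Ru\ge md^2\tau.\tag{3}$$

These conditions imply

$$d\ge\iota^8m,\qquad\sqrt\tau\ge\iota^8d,\qquad L\le\iota^{-8}\tau,\qquad R^2\ge Nmd^2\tau.\tag{4}$$

They also give $RL\ge d\tau\sqrt{mN}$, so $p=\min\{1,RL/(Nd\tau)\}$. The parameters of the algorithm are

$$\gamma=\frac1\iota,\qquad L'=(1-7\gamma)L,\qquad a=\Big(\frac{2+2\kappa}{2+\kappa}\log\frac{Np^2}m\Big)^{1/2}\le\sqrt\iota,$$

$$\epsilon_0^2=\frac u{\iota^5\tau},\qquad\epsilon_*^2=\begin{cases}L/(\iota^5\tau)&\text{if }\kappa\le\iota^4,\\ L/(4\tau)&\text{if }\kappa>\iota^4.\end{cases}$$

The algorithm keeps $\dim U\le m\iota$. Hence $D=\dim U^\perp$ lies in $[(1-\gamma)d,d]$.

**The lower level.** An *audit at level* $\epsilon\in(0,1]$ draws $\lceil C\iota\rceil$ independent uniform unit vectors of $U^\perp$ and plays each of them $\lceil16D/\epsilon^2\rceil$ times. Let $Y_i$ be $\sqrt D$ times the average reward of the $i$-th vector. The audit is *positive* if the average of the $Y_i^2$ is at least $\epsilon^2/2$.

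**Lemma 3.** *An audit takes $O(\iota d/\epsilon^2)$ rounds. With probability at least $1-e^{-\iota}$ it is correct, meaning that it is positive if $z\ge\epsilon$ and negative if $z<\epsilon/3$.*

The screen starts from an estimate $\hat w\in U$ of the projection $w$ of $\theta$ onto $U$. Let $\hat A=\hat w/\|\hat w\|$, with $\hat A=0$ if $\hat w=0$. Let $\hat\rho$ be $\|\hat w\|$ clipped to $[\frac12,1]$.

> **Algorithm 1: Screen**
>
> Set $E=2L'/\hat\rho$, $\tau_0=\lfloor\tau/(4\iota)\rfloor$ and $\delta^2=E/(2\iota\tau_0)$. Draw a uniform unit vector $v\in U^\perp$. Set $W(0)=0$.
>
> For each stage $x=\gamma,2\gamma,\dots,1$:
>
> 1. Play each of the two actions $\sqrt{1-\delta^2}\,\hat A\pm\delta v$ for $\tau_0$ rounds. Let $r^\pm$ be their total rewards.
> 2. Set $W(x)=W(x-\gamma)+(r^+-r^-)/\sqrt{2\iota\tau_0}$.
> 3. If $W(x)<ax$, stop. Otherwise stage $x$ is *passed*.
>
> Raise an *alarm* if all stages are passed.

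By (4), $\delta^2\le16L/\tau\le\gamma$. Since $v\perp\hat A$, the actions are feasible. We measure the residual by

$$y=\frac{\tau z^2}{2\hat\rho L'},\qquad b=\frac{Ez^2}D=\kappa'y,\qquad\text{where }\ \kappa'=\frac{4L'^2}{D\tau}\in[(1-14\gamma)\kappa,\ \kappa].\tag{5}$$

Roughly, $y$ is the fraction of the tolerance lost by ignoring the residual, and $b$ is the signal-to-noise ratio of the screen.

**Lemma 4.** *Fix $U,\hat w,\theta$ and let $f(x)=x/(1+bx)$. Stage $x$ is passed with probability at most $e^{-a^2f(x)/2}$. An alarm is raised with probability at least $c\,\iota^{-2}e^{-a^2f(1)/2}$.*

Call $\hat w$ *accurate* if $\|\hat w-w\|^2\le\zeta^2:=Cm\iota/\sqrt\tau$. Let $\Delta=\|\theta\|-\langle\hat A,\theta\rangle$. Let $X$ be the last stage that is run, with $X=0$ if there is no screen. The *surcharge* of a screen is its regret minus the regret of playing $\hat A$ in the same rounds.

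**Lemma 5.** *The surcharge is at most $4L$. If $\hat w$ is accurate, then $\Delta\le32z^2+5\zeta^2$. If in addition $y\le1$, then*

$$\tau\Delta+\text{surcharge}\le(1+\gamma)^2(X+y)L'+\gamma L.$$

Lemma 5 shows why the screen must stop early. The screen and the residual draw on the same tolerance. A screen that always ran to $X=1$ would turn tasks with a small, barely detectable residual into misses.

**The upper level.** Let $\mathcal L=\{2^j\epsilon_0:j\ge0\}\cap(0,1]$ and $p_\epsilon=\min\{1,m\tau\epsilon^2/R\}$. There are at most $\iota$ levels in $\mathcal L$.

> **Algorithm 2: Representation transfer with screening**
>
> Start with $U=\{0\}$. In each task:
>
> 1. Play each vector of an orthonormal basis of $U$ for $\lceil\sqrt\tau\rceil$ rounds. Let $\hat w$ be the least-squares estimate.
> 2. Independently for each $\epsilon\in\mathcal L$, run an audit at level $\epsilon$ with probability $p_\epsilon$.
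> 3. If no audit was positive, do the following with probability $p$. If $\kappa\le\iota^4$, run Algorithm 1; otherwise raise an alarm directly. After an alarm, run an audit at level $\epsilon_*$.
> 4. If some audit was positive and $\dim U<m\iota$, play each coordinate vector $\lceil C\iota d/\epsilon_0^2\rceil$ times and form the least-squares estimate $\hat\theta$. Replace $U$ by $U+\mathbb R\hat\theta$, and play $\hat\theta/\|\hat\theta\|$ for the rest of the task. Otherwise play $\hat A$ for the rest of the task.

The screen takes at most $\tau/2$ rounds. All other exploration takes $O(m\iota\sqrt\tau+\iota^6d^2\tau/u)\le\tau/2$ rounds, so the steps fit in a task.

Let $\mathcal E$ be the event that every $\hat w$ is accurate, every audit is correct, and every $\hat\theta$ is within $\epsilon_0/9$ of its parameter. Call a task *positive* if it contains a positive audit.

**Lemma 6.** *We have $\Pr(\mathcal E^c)\le1/(N\tau)$. On $\mathcal E$, the number $T$ of positive tasks is less than $m\iota$. Consequently $\mathbb ET\le2m\iota$.*

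Lemmas 3–6 are proved in Appendix D.

## 5 Performance Guarantees

**Theorem 1 (Lower bound).** *Let $\gamma\in(0,1]$, assume (1), and put $s=(1+\gamma)\kappa$. For every $R\in(0,\infty]$,*

$$K^*(L,R)\ge\max\Big\{\frac{c\,m}p,\ \frac{c_s\,\Psi(s)}{\log^3(eN)}\Big\}.$$

**Theorem 2 (Upper bound).** *Under (3), Algorithm 2 satisfies $K_L=O(\iota^3\,\Psi(\kappa))$ and $R_\tau=O(\iota^7R)$.*

**Corollary 3 (Minimax number of misses).** *Let $u=\min\{L,R/N\}$ and suppose*

$$L\le d\sqrt\tau/\iota^2,\qquad u\ge\iota^{16}(m\sqrt\tau+d^2),\qquad Ru\ge\iota^{16}md^2\tau.$$

*If $\kappa=O(1)$ or $\kappa\ge\log N$, then*

$$K^*(L,R)=\tilde\Theta\bigg(m\Big(\frac Nm\Big)^{\frac1{2+\kappa}}\max\Big\{1,\frac{Nd\tau}{RL}\Big\}^{\frac\kappa{2+\kappa}}\bigg).$$

*For the remaining $\kappa$ the upper bound is unchanged. The lower bound then holds with an extra factor $c(\varepsilon)N^{-\varepsilon}$, for every $\varepsilon>0$.*

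*Proof.* The displayed expression is $\Psi(\kappa)$. Since meta-regret never exceeds $2N\tau$, we may replace $R=\infty$ by a large finite value.

For the upper bound, run Algorithm 2 with budget $R/\iota^8$. Condition (3) holds and the meta-regret is at most $R$. The smaller budget increases $\Psi(\kappa)$ by a factor of at most $\iota^8$.

For the lower bound, apply Theorem 1 with $\gamma=1/\iota$. Then (1) holds and $\Psi(s)\ge\Psi(\kappa)/e$. Use the second term of the theorem when $\kappa$ is bounded, in particular when $\kappa\le1/\varepsilon$. Otherwise use the first term together with $\Psi(\kappa)\le N^{1/\kappa}m/p$. ∎

The third condition of the corollary is automatic when $R=\infty$ or $N\ge d^2/m$. The second asks that $L$ exceed, by a logarithmic factor, the smallest cost that BOSS assigns to a hit. All three regimes of the introduction occur when $m\ll\sqrt d$ and $\tau\gg d^3$.

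**Comparison with diverse tasks.** Suppose the matrix of the first $O(m)$ parameters has $m$-th singular value $\Omega(1)$. Spend those tasks entirely on coordinate vectors, and let $U$ be the span of the estimates. Each later parameter is a combination of the first ones, with a coefficient vector of norm $O(1)$. Its residual is therefore at most the norm of a centered Gaussian vector with covariance $O(d/\tau)I$. So $z^2=\tilde O(d^2/\tau)$ in all later tasks, with probability $1-O(1/N)$. By Lemma 5, Step 1 followed by $\hat A$ then has regret $\tilde O(m\sqrt\tau+d^2)$. At this tolerance, diverse tasks need only $O(m)$ misses. Without diversity, $\tilde\Omega(\sqrt{mN})$ misses are forced whenever $m\ll\sqrt d$ and $\tau\gg d^3$.

**Comparison with meta-regret bounds.** Take $L=d\sqrt\tau$ and $R=\iota^8N(m\sqrt\tau+d^2)+d\sqrt{mN\tau}$. If $R\le NL$, then (3) holds. Otherwise independent learners already have meta-regret $\tilde O(R)$. As a by-product, meta-regret $\tilde O(Nm\sqrt\tau+d\sqrt{mN\tau}+Nd^2)$ is attainable, with no $N^{2/3}$ term. For long tasks, the polynomial price of missing diversity therefore lies in how the regret is distributed.

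**The two objectives conflict.** Let $\kappa=1$, $N\ge d^2$, $\tau\ge d^4$ and $m\ll\sqrt d$. A learner with the oracle meta-regret $\tilde O(Nm\sqrt\tau)$ has $\tilde\Omega((\sqrt d/m)^{1/3})$ times the optimal number of misses. A learner with the optimal number of misses has meta-regret $\tilde\Omega(N\sqrt{d\tau})$.

*Proof sketch of Theorems 1 and 2.* Let $\|\theta\|\approx\rho$. Perturbations of total squared length $E$ cost about $\rho E/2$, and ignoring a residual $z$ costs about $\tau z^2/(2\rho)$. Setting both equal to $L$ gives the signal-to-noise ratio $Ez^2/d=\kappa$. A screen thus compares $\mathcal N(0,1)$ with $\mathcal N(0,1+\kappa)$. At false alarm rate $\alpha$, its power is about $\alpha^{1/(1+\kappa)}$. The budget $R$ pays for testing a fraction $p$ of the tasks, and about $m$ directions must be found. The number of misses is therefore about

$$Np\,\alpha+\frac m{p\,\alpha^{1/(1+\kappa)}},$$

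whose minimum has order $\Psi(\kappa)$. Lemma 2 shows that adaptive designs and evidence pooled across tasks cannot do better. Lemma 4 shows that no other size of residual is harder for the algorithm. The full proofs are in Appendices C and E.

## 6 Discussion and Future Work

Without task diversity, the number of badly served tasks is polynomial in $N$ at every tolerance $O(\sqrt{d\tau})$, and we have identified its exponent. For $m=2$ the hard sequences are drawn i.i.d., so a rare type of user is enough to cause the effect.

Several questions remain. For $1\ll\kappa\ll\log N$, our bounds match only up to $N^{o(1)}$ and logarithmic factors. Our algorithm needs $L\gg d^2$, and shorter tasks may behave differently. The screen uses the Gaussian law of the noise, and the exponent for other laws is open. Finally, the algorithm is tuned to one tolerance. It would be interesting to know which curves $L\mapsto K_L$ a single learner can achieve.

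## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.
- M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- A. Bhaskara, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Residual based sampling for online low rank approximation. FOCS, 2019.
- T. T. Cai, X. J. Jeng, J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. JRSS B, 2011.
- X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS, 2022.
- A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. ALT, 2022. arXiv:2203.04274.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024. arXiv:2501.13390.
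- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. Information and Computation, 2000.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. IEEE Open Journal of Control Systems, 2022.
- V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. arXiv:2310.19064, 2023.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Mathematics of Operations Research, 2010.
- F. Spitzer. A combinatorial lemma and its application to probability theory. Trans. AMS, 1956.
- A. Wald. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics, 1945.
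- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. arXiv:2010.06531, 2020.
- J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

## A Proof of Lemma 1: An unknown direction causes a miss

By Chebyshev's inequality, $\Pr(g\notin\mathcal G)\le2/d\le1/8$. It suffices to show that the event "$g\in\mathcal G$ and the task is a hit" has probability at most $1/8$.

On this event, (2) gives $\sum_t\|x_t-\sigma g/\|\theta^g\|\|^2\le4L$. By the triangle inequality,

$$\Big(\sum_t\|x_t\|^2\Big)^{1/2}\le2\sqrt L+2\sigma\|g\|\sqrt\tau\le6\sqrt L.$$

Modify the policy so that it plays $e_1$ from the first round in which $\sum_t\|x_t\|^2$ would exceed $36L$. This leaves the runs in the event unchanged. We may therefore assume that $\operatorname{tr}V\le9s$ always.

Let $\Pi$ be the orthogonal projection onto a hyperplane of $\mathbb R^{d-1}$ orthogonal to $\sum_tx_t$, chosen as a function of the history. The average action is orthogonal to $(0,\Pi g)$. Hence

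$$\hat R\ge\tau\Big(\|\theta^g\|-\sqrt{\|\theta^g\|^2-\sigma^2\|\Pi g\|^2}\Big)\ge\frac{\tau\sigma^2\|\Pi g\|^2}{2\|\theta^g\|}.$$

Given the history, $g$ is Gaussian with some mean $\mu$ and covariance $(I+V)^{-1}$. This covariance lies between $I-V$ and $I$. So $\|\Pi(g-\mu)\|^2$ has conditional mean at least $d-2-9s$ and conditional variance at most $2d$.

Anderson's inequality (1955) states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Combining it with Chebyshev's inequality, we get, with probability at least $7/8$,

$$\|\Pi g\|^2\ge d-2-9s-4\sqrt d\ge(1-\gamma/4)d.$$

The last step uses (1), which gives $s\le8\gamma^2d/C_1^2$. If also $g\in\mathcal G$, then

$$\hat R\ge L\,\frac{(1+\gamma)(1-\gamma/4)}{1+8\gamma/C_1}>L.\qquad∎$$

## B Proof of Lemma 2: Information about rare tasks

Let $A_{t,1}$ be the first coordinate of the $t$-th action, and put $S=\sigma\sum_tx_t(r_t-A_{t,1}/2)$. The likelihood ratio is

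$$\Lambda_g=\frac{dP_g}{dP_0}=\exp\big(\langle g,S\rangle-\tfrac12g^\top Vg\big).$$

Let $F=\{\operatorname{tr}V>s\}$. Define $\tilde S,\tilde V,\tilde\Lambda_g$ by stopping the sums just before the action that would bring the trace above $s$. That action is determined by the seed and the earlier rewards. So this is a stopping time, and $F$ is determined at it. Therefore

$$\operatorname{tr}\tilde V\le s,\qquad\mathbb E_0\operatorname{tr}\tilde V\le\pi,\qquad\mathbb E_0\tilde\Lambda_g=1,\qquad P_g(F)=\mathbb E_0[\tilde\Lambda_g\mathbf 1_F],$$

and $\tilde\Lambda_g=\Lambda_g$ outside $F$.

Averaging $\tilde\Lambda_g$ over $g\sim\mathcal N(0,I/\lambda)$ gives

$$M_\lambda=\det(I+\tilde V/\lambda)^{-1/2}\exp\big(\tfrac12\tilde S^\top(\lambda I+\tilde V)^{-1}\tilde S\big),\qquad\mathbb E_0M_\lambda=1.$$

We have $\mathbb E_0(\sqrt{M_\lambda}-1)^2=2(1-\mathbb E_0\sqrt{M_\lambda})\le-\mathbb E_0\log M_\lambda\le\pi/(2\lambda)$. Also $M_\lambda\le2+2(\sqrt{M_\lambda}-1)^2$. Hence every random variable $H$ with values in $[0,1]$ satisfies

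$$\mathbb E_0[M_\lambda H]\le2\,\mathbb E_0H+\pi/\lambda.\tag{6}$$

**Step 1: runs that exceed the tolerance.** Let $\alpha=1-\beta(1-1/\ell)\in(0,1)$. Fix a history, and let $s-h$ be the largest eigenvalue of $\tilde V$. The other eigenvalues sum to at most $h$.

Let $\lambda$ be the largest element of $\{1/\ell,2/\ell,\dots,1\}$ not exceeding $\max\{1/\ell,\beta h\}$. Since $\beta h<1$, we have $\lambda\ge\beta h/2$. For each eigenvalue $v$ of $\tilde V$,

$$\frac{\lambda+v}{1+v}\le1-\frac{1-\lambda}{1+s-h}=1-\beta\,\frac{1-\lambda}{1-\beta h}\le\alpha,$$

because either $\lambda\le\beta h$ or $\lambda=1/\ell$. Thus $(I+\tilde V)^{-1}\preceq\alpha(\lambda I+\tilde V)^{-1}$. Moreover

$$\det(I+\tilde V/\lambda)\le(1+s\ell)e^{h/\lambda}\le(1+s\ell)e^{2(1+s)}.$$

It follows that, for every history,

$$M_1\le\sqrt{1+s\ell}\;e^{1+s}\sum_{j=1}^\ell M_{j/\ell}^{\alpha}.$$

For each $j$, Hölder's inequality and (6) give

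$$\mathbb E_0[M_{j/\ell}^\alpha\mathbf 1_F]\le(2q+\ell\pi)^\alpha q^{1-\alpha}\le3\ell\pi\,(q/\pi)^{\beta(1-1/\ell)}\le3e\ell\,q^\beta\pi^{1-\beta}.$$

Summing over $j$,

$$\mathbb E_gP_g(F)=\mathbb E_0[M_1\mathbf 1_F]\le C_s\ell^3q^\beta\pi^{1-\beta}.\tag{7}$$

**Step 2: the remaining runs.** A Gaussian integral, with its determinant factor bounded by one, gives

$$\mathbb E_g\tilde\Lambda_g^{1+\beta}\le\exp\Big(\tfrac12(1+\beta)^2\,\tilde S^\top\big(I+(1+\beta)\tilde V\big)^{-1}\tilde S\Big).$$

Take $\lambda=(2+s)^{-2}$, so that $(1+\beta)^2\lambda=\beta^2$. For $0\le v\le s$ we have $\beta(1+\beta)v\le1-\beta^2$. This is equivalent to $(1+\beta)^2(\lambda+v)\le1+(1+\beta)v$. Therefore

$$\mathbb E_g\tilde\Lambda_g^{1+\beta}\le M_\lambda\,e^{\operatorname{tr}\tilde V/(2\lambda)}\le M_\lambda(1+C_s\operatorname{tr}\tilde V).$$

Applying (6) with $H=\operatorname{tr}\tilde V/(1+s)$ yields

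$$\mathbb E_g\mathbb E_0\tilde\Lambda_g^{1+\beta}-1\le C_s\pi.\tag{8}$$

**Step 3: combining the two bounds.** For $x>0$ let

$$\phi(x)=q(x-1)-\log(1-q+qx),\qquad\psi(x)=x^{1+\beta}-1-(1+\beta)(x-1).$$

The divergence in the lemma equals $\mathbb E_0\phi(\Lambda_g)$. Since $q\le\frac12$, we have $\phi(x)\le qx+q$. Both functions vanish at $1$ together with their first derivatives, and

$$\phi''(x)=\frac{q^2}{(1-q+qx)^2}\le4q^{1+\beta}x^{\beta-1}\le\frac4\beta q^{1+\beta}\psi''(x).$$

So $0\le\phi\le(4/\beta)q^{1+\beta}\psi$. Use the first bound on $F$ and the second outside $F$:

$$\mathbb E_0\phi(\Lambda_g)\le qP_g(F)+q^2+\frac4\beta q^{1+\beta}\big(\mathbb E_0\tilde\Lambda_g^{1+\beta}-1\big).$$

Average over $g$, and apply (7), (8) and $q\le\pi\le32(1+s)$. ∎

## C Proof of Theorem 1: The lower bound

As in Corollary 3, we may take $R$ finite. Let $q$ be either of

$$q_1=\frac{c'm}{Np},\qquad q_2=\frac{c'_s\Psi(s)}{N\log^3(eN)},$$

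where $c',c'_s\le\frac12$ are chosen below. In both cases $q\le p/2$. We show that $K^*(L,R)\ge Nq/8$.

We use $m-1$ blocks of $n_0=\lfloor N/(m-1)\rfloor$ tasks. Thus $(m-1)n_0\ge N/2$ and $n_0\le2N/m$. Put $k=n_0q/2$ and $\nu=(m-1)k/(2R)$. The *cost* of a block is its expected number of misses plus $\nu$ times its expected regret.

**Claim.** *For every learner for $n_0$ tasks, there are $g\in\mathcal G$ and a sequence in $\{\theta^0,\theta^g\}^{n_0}$ of cost at least $k$.*

*Proof.* Suppose the constant sequence $\theta^0$ has cost less than $k$. On that sequence, the expected number of misses is less than $k$ and the expected regret is less than $2R/(m-1)$.

Define a single-task policy as follows. Draw $i$ uniformly from $[n_0]$, simulate the learner on $i-1$ copies of $\theta^0$, and act as the learner would in task $i$. The index and the simulated history are part of the seed. Since $\operatorname{tr}V\le4\sigma^2\hat R$ on $\theta^0$, this policy satisfies

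$$P_0(\operatorname{tr}V>s)\le\frac k{n_0}\le q,\qquad\mathbb E_0\operatorname{tr}V\le\frac{8\sigma^2R}{(m-1)n_0}\le\frac{32RL}{Nd\tau}.$$

If $p<1$, the last bound is at most $32p$. So Lemma 2 applies with $\pi=32(1+s)p$, whether or not $p=1$.

Let $\mathbf P_0$ be the law of the history of the block on the constant sequence. Let $\mathbf P_g$ be its law when each task is independently $\theta^g$ with probability $q$ and $\theta^0$ otherwise. By the chain rule,

$$J:=\mathbb E_g\,\mathrm{KL}(\mathbf P_0\|\mathbf P_g)=n_0\,\mathbb E_g\,\mathrm{KL}\big(P_0\|(1-q)P_0+qP_g\big).$$

We check that $J\le1/8$ for both values of $q$.

- For $q=q_1$, the single-task divergence is at most $-\log(1-q)\le2q$. By convexity, its average over $g$ is also at most $q\,\mathbb E_0\operatorname{tr}V/2$. Hence $J\le16n_0qp\le32c'$, and we take $c'=1/256$.
- For $q=q_2$, we have $(\Psi(s)/N)^{1+\beta}p^{1-\beta}=m/N$ and $\ell\le C_s\log(e/c'_s)\log(eN)$. Lemma 2 gives $J\le C_sc'_s\log^3(e/c'_s)$, which is at most $1/8$ for small $c'_s$.

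By Pinsker's and Jensen's inequalities, $\mathbb E_g\,\mathrm{TV}(\mathbf P_0,\mathbf P_g)\le1/4$.

Let $\chi_i\in[0,1]$ be $\mathbf 1_{\mathcal G}(g)$ times the conditional probability that task $i$ is a miss, given the earlier history and given that its parameter is $\theta^g$. Under $\mathbf P_0$ the earlier history is independent of $g$. So Lemma 1 gives $\mathbb E_g\int\chi_i\,d\mathbf P_0\ge3/4$, and therefore $\mathbb E_g\int\chi_i\,d\mathbf P_g\ge1/2$.

Under $\mathbf P_g$, task $i$ equals $\theta^g$ with probability $q$, independently of the earlier history. The expectation of $\mathbf 1_{\mathcal G}(g)$ times the number of misses is thus at least $n_0q/2=k$. Some $g\in\mathcal G$ and some fixed sequence attain at least this value. ∎

Now take a learner with worst-case meta-regret at most $R$, and fix the blocks in order. Once the earlier blocks are fixed, their history acts as part of the seed for the next block, so the claim applies to it. Fill any remaining tasks with $\theta^0$.

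The resulting parameters lie in the span of $e_1$ and $m-1$ further vectors. On this sequence, $K_L+\nu R\ge(m-1)k$. Hence $K_L\ge(m-1)k/2\ge Nq/8$. ∎

## D Proofs of Lemmas 3–6: The components of the algorithm

Let $Z$ be $\sqrt D$ times a coordinate of a uniform unit vector in $\mathbb R^D$. It is symmetric with variance one. Its even moments are $(2j-1)!!\,D^j/(D(D+2)\cdots(D+2j-2))$, which are at most the Gaussian ones. Hence $\mathbb Ee^{tZ}\le e^{t^2/2}$. For a uniform unit vector $v\in U^\perp$, the variable $\langle v,\theta\rangle$ has the law of $zZ/\sqrt D$.

**Proof of Lemma 3.** The $Y_i$ are independent copies of $zZ$ plus an independent centered Gaussian of variance $\varsigma^2\le\epsilon^2/16$. They have variance $z^2+\varsigma^2$, and are sub-Gaussian with this same variance proxy. By Bernstein's inequality for sub-exponential variables, the average of $\lceil C\iota\rceil$ squares is within a factor $2$ of $z^2+\varsigma^2$, with probability at least $1-e^{-\iota}$. In that case it is at least $\epsilon^2/2$ if $z\ge\epsilon$. It is at most $2(\frac19+\frac1{16})\epsilon^2<\epsilon^2/2$ if $z<\epsilon/3$. ∎

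**Proof of Lemma 4.** Extend $W$ to all stages as if the screen never stopped. Then $W(x)=x\sqrt b\,Z+B(x)$ in law, where $B$ is an independent standard Brownian motion. So $W(x)$ is sub-Gaussian with variance proxy $bx^2+x$, and $\Pr(W(x)\ge ax)\le e^{-a^2f(x)/2}$.

The $\iota$ increments of $W(x)-ax$ are exchangeable. If their sum is nonnegative, the cyclic shift that starts just after a minimal partial sum has all partial sums nonnegative. Hence

$$\Pr(\text{alarm})\ge\iota^{-1}\Pr(W(1)\ge a).$$

The density of $Z$ is $c_D(1-t^2/D)^{(D-3)/2}$, where $c_D\to(2\pi)^{-1/2}$. On $|t|\le D^{1/4}$ it is at least $c$ times the standard normal density. Consequently

$$\Pr(W(1)\ge a)\ge c\Big[\Pr\big(\mathcal N(0,1+b)\ge a\big)-2e^{-\sqrt D/2}\Big].$$

The Gaussian tail is at least $c(1+a)^{-1}e^{-a^2f(1)/2}$. Since $a^2\le\iota$ and $D\ge\iota^4$, the subtracted term is at most half of this, and $1+a\le\iota$. ∎

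**Proof of Lemma 5.** Let $\rho=\|w\|$. The terms $\pm\delta v$ cancel in the regret of each stage. Using $1-\sqrt{1-\delta^2}\le(1+\delta^2)\delta^2/2$, the surcharge is

$$2\iota\tau_0X\big(1-\sqrt{1-\delta^2}\big)\langle\hat A,\theta\rangle\le(1+\gamma)\,XL'\rho/\hat\rho\le4L.\tag{9}$$

Let $\hat w$ be accurate. By (3) and (4), $\zeta\le\iota^{-4}$ and $5\tau\zeta^2\le\gamma u$.

If $z>1/4$, then $\Delta\le2\le32z^2$. Otherwise $\rho>2/5$ and $\|\hat A-w/\rho\|\le2\zeta/\rho$, so

$$\Delta=(\|\theta\|-\rho)+\frac\rho2\|\hat A-w/\rho\|^2\le\frac{z^2}{\|\theta\|+\rho}+5\zeta^2.\tag{10}$$

This proves the second claim.

If $y\le1$, then $z^2\le2L/\tau\le2\iota^{-8}$. We have $\|\theta\|-\rho\le2z^2$. Clipping is 1-Lipschitz and fixes $\|\theta\|$, so $|\hat\rho-\|\theta\||\le\zeta+2z^2$. Thus both $\rho$ and $\|\theta\|$ are within a factor $1+\gamma$ of $\hat\rho$. Now (10) gives $\tau\Delta\le(1+\gamma)yL'+\gamma L$, and (9) bounds the surcharge by $(1+\gamma)^2XL'$. ∎

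**Proof of Lemma 6.** The event $\mathcal E$ imposes at most $N(\iota+3)$ conditions. Each fails with conditional probability at most $e^{-\iota}$, by Lemma 3 or by the bound $\Pr(\chi^2_k>2k+3\iota)\le e^{-\iota}$. A union bound proves the first claim.

Work on $\mathcal E$ and put $\epsilon_1=\epsilon_0/9$. All audit levels are at least $\epsilon_0$, so a positive task has $z\ge3\epsilon_1$. Each vector $\hat\theta$ added to $U$ is therefore at distance at least $2\epsilon_1$ from the span of its predecessors.

Suppose there are at least $k=m\iota$ positive tasks. The first $k$ of them all cause updates. Let $\hat\Theta$ be the matrix of the added vectors, so that $\det(\hat\Theta^\top\hat\Theta)\ge(2\epsilon_1)^{2k}$.

The $m$ largest squared singular values of $\hat\Theta$ sum to at most $4k$. The others sum to at most $k\epsilon_1^2$, because $\hat\Theta$ is within Frobenius distance $\sqrt k\,\epsilon_1$ of a matrix of rank at most $m$. By the AM–GM inequality,

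$$(2\epsilon_1)^{2k}\le\Big(\frac{4k}m\Big)^m\Big(\frac{k\epsilon_1^2}{k-m}\Big)^{k-m}\le(4e\iota)^m\epsilon_1^{2(k-m)}.$$

This gives $4^\iota\le4e\iota/\epsilon_1^2\le4e\iota\tau$, contradicting the choice of $\iota$. So $T<m\iota$ on $\mathcal E$, and $\mathbb ET\le m\iota+N\Pr(\mathcal E^c)\le2m\iota$. ∎

## E Proof of Theorem 2: Misses and meta-regret

By Lemma 6, the event $\mathcal E^c$ contributes at most $1$ to $K_L$ and at most $2$ to $R_\tau$. We repeatedly use that an audit at a level $\epsilon\le z$ is positive with conditional probability at least $1/2$.

### E.1 Number of misses

Put $\omega=e^{a^2/(2+2\kappa)}=(Np^2/m)^{1/(2+\kappa)}$. The choice of $a$ gives

$$\Psi(\kappa)=m\omega/p=Np\,e^{-a^2/2}.\tag{11}$$

There are at most $2m\iota$ positive tasks in expectation. Call an audit in Step 2 *long* if $\epsilon^2\le\iota^3d/L$. The expected number of long audits is at most

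$$N\sum_{\epsilon\in\mathcal L,\ \epsilon^2\le\iota^3d/L}\frac{m\tau\epsilon^2}R\le\frac{2\iota^3Nmd\tau}{RL}\le\frac{2\iota^3m}p.$$

Both counts are $O(\iota^3\Psi(\kappa))$.

Call a task *regular* if it is not positive, has no long audit, and has an accurate $\hat w$. It remains to count regular misses. In a regular task, Step 1 has regret $O(m\iota\sqrt\tau)\le\gamma L$. Step 2 has regret $O(L/\iota^2)\le\gamma L$, by Lemma 3 and a geometric sum. So when $y\le1$, Lemma 5 bounds the regret outside the audit of Step 3 by

$$(1+\gamma)^2(X+y)L'+3\gamma L.\tag{12}$$

**Case $\kappa>\iota^4$.** Here $X=0$, and the audit of Step 3 has regret $O(\iota d\tau/L)=O(\iota L/\kappa)\le\gamma L$. If $z<\epsilon_*$, then $y\le1/2$, and a regular task is a hit by (12). A task with $z\ge\epsilon_*$ is positive with conditional probability at least $p/2$. The expected number of such tasks is therefore at most $2\,\mathbb ET/p\le4m\iota/p$.

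**Case $\kappa\le\iota^4$.** We first count alarms. Those with $z\ge\epsilon_*$ number at most $2\,\mathbb ET$ in expectation. If $z<\epsilon_*$, then $y\le2\iota^{-5}$ and $b\le2/\iota$. By Lemma 4 and $a^2\le\iota$, the conditional probability of an alarm is then at most

$$p\,e^{-a^2/(2+2b)}\le e\,p\,e^{-a^2/2}.$$

By (11), these alarms number at most $e\,\Psi(\kappa)$ in expectation.

Call a regular miss with no alarm a *quiet miss*. Condition on the history up to the end of Step 2 of a task. This fixes $y$, $b$ and $\kappa'$. We may assume that $\hat w$ is accurate and that no audit so far in this task was positive or long, since otherwise a quiet miss is impossible. We claim that

$$\Pr(\text{quiet miss})\le C\iota^2\,\frac\omega p\,\Pr(\text{the task is positive}).\tag{13}$$

By (5) and $a^2\le\iota$, we have $e^{a^2/(2+2\kappa')}\le C\omega$. By Lemma 4,

$$\Pr(\text{alarm})\ge c\,p\,\iota^{-2}e^{-a^2f(1)/2}.\tag{14}$$

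If $y>2\gamma$, then $z^2\ge\gamma L/\tau\ge\epsilon_*^2$. In that case $\Pr(\text{positive})\ge\Pr(\text{alarm})/2$.

We also have $(1+\gamma)^4(1-7\gamma)\le1-3\gamma$. So by (12), a quiet miss with $y\le1$ requires

$$X+y>1+2\gamma.\tag{15}$$

Now consider three ranges of $y$.

- **$y\le2\gamma$.** Since $X\le1$, (15) rules out a quiet miss.

- **$2\gamma<y\le1$.** By (15), a quiet miss requires the screen to run and to pass the first stage that exceeds $1-y$. Since $f$ is increasing, this has probability at most $p\,e^{-a^2f(1-y)/2}$. Moreover
$$f(1)-f(1-y)=\frac y{(1+b)(1+b(1-y))}\le\frac y{1+\kappa'y}\le\frac1{1+\kappa'}.$$
By (14), $\Pr(\text{quiet miss})\le C\iota^2\omega\Pr(\text{alarm})$.

- **$y>1$.** Here $f(1)\le1/(1+\kappa')$. So (14) gives $1\le C\iota^2(\omega/p)\Pr(\text{alarm})$.

This proves (13). Taking expectations and summing over tasks, the expected number of quiet misses is at most

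$$C\iota^2(\omega/p)\,\mathbb ET=O(\iota^3\Psi(\kappa)).$$

### E.2 Meta-regret

We bound the expected contribution of each source of regret, using (3) and (4).

1. Step 1 costs $O(Nm\iota\sqrt\tau)=O(R)$.
2. Step 2 costs $N\sum_{\epsilon}p_\epsilon\,O(\iota d/\epsilon^2)=O(\iota^2Nmd\tau/R)=O(\iota^2R)$.
3. Screens run only when $\kappa\le\iota^4$. Their surcharges total at most $4LNp\le\kappa R\le\iota^4R$.
4. The audits of Step 3 cost $Np\cdot O(\iota^6d\tau/L)=O(\iota^6R)$.
5. There are at most $m\iota$ updates. Each explores for $O(\iota^6d^2\tau/u)$ rounds. On $\mathcal E$, it then incurs regret at most $\tau\epsilon_0^2\le u$. The total is $O(\iota^7R)$.

What remains on $\mathcal E$ is at most $\tau\Delta\le32\tau z^2+\gamma u$ in each task where Step 2 has no positive audit. The terms $\gamma u$ and the tasks with $z<\epsilon_0$ contribute $O(Nu)=O(R)$.

If $z\ge\epsilon_0$, choose $\epsilon\in\mathcal L\cap(z/2,z]$. If $p_\epsilon=1$, then on $\mathcal E$ Step 2 has a positive audit, and nothing remains to be paid. Otherwise

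$$\tau z^2\le4\tau\epsilon^2=\frac{4R}m\,p_\epsilon\le\frac{8R}m\Pr(\text{the task is positive}\mid\text{earlier tasks}).$$

Summing over tasks gives at most $(8R/m)\,\mathbb ET\le16\iota R$. Altogether, $R_\tau=O(\iota^7R)$. ∎
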